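# When Clustering Is Enough for Caches with Small Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches with small populations must share observations to learn which contents are popular. Leconte et al. proposed to group similar caches in clusters and to threshold the request count of each cluster. We determine when a policy that sees every request can do much better. We use their shot noise model with many contents and many caches, free placement, power-law volumes of exponent $\alpha\in(0,1)$, and a decreasing radial correlation kernel, here on a $d$-dimensional feature space. The answer changes abruptly at $\alpha_d=\max\{1/2,\,1-1/d\}$.

If $\alpha>\alpha_d$, clustering is within a constant factor of the optimal hit probability, uniformly over kernels, content lifetimes and cache sizes. Given constant-factor longer lifetimes, it attains a fraction $1-\varepsilon$ of the original optimum. If $\alpha\le\alpha_d$, its worst-case loss is unbounded, even with any constant-factor longer lifetimes and with overlapping, age-dependent clusters of any shape. For $1/2<\alpha<1-1/d$ we find the exact worst-case law: a clustered hit probability $h$ can be improved to order $h^{\alpha+1/d}$, and no further.

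## I. Introduction

A cache at a base station sees few requests for a content before that content goes out of fashion. Leconte, Paschos, Gkatzikis, Draief, Vassilaras and Chouvardas [1] identified two opposing effects in this setting. Adding up the requests of $L$ identical caches speeds up learning by a factor $L$. When tastes depend on location, however, the sum hides which contents are popular where. Their compromise is to add up requests within clusters of similar caches and to apply an Age-Based Threshold (ABT) to each sum.

This compromise discards information. A controller with the full request log could weigh each request by its origin, compare local with global counts, or infer from distant requests where demand will peak. This paper answers the following question: *how much hit probability can be gained by doing more than counting requests in clusters?*

### A. Related Work

The Shot Noise Model (SNM) of ephemeral content is studied in [2], and LRU is analyzed under it in [2], [3]. The closest work to ours is [1]. It proves that ABT is asymptotically optimal for one cache, introduces the correlated model used here, and compares cluster sizes numerically. The monograph [4] also discusses clustering locations in order to learn popularity. Learning-theoretic guarantees for time-varying popularity are given in [5].

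The optimal causal policy is known in general: it stores the contents of largest stochastic intensity [6], [7]. For renewal traffic it tends to a threshold rule as the catalog grows [7]. This describes our benchmark, but does not say how far a policy based on counts falls below it. We know of no earlier approximation guarantee or separation for clustering in the model of [1].

Our proofs borrow three ideas. Caching on the second request is a standard admission rule [8], with a competitive analysis for one cache in [9]. Our converse uses Le Cam's principle that statistically close hypotheses force similar decisions [10]. One of our examples uses the fact that a density with jumps can be located to precision $1/n$ from $n$ samples, with a Hellinger argument in the style of [11].

### B. Our Contribution

Let $\alpha_d=\max\{1/2,\,1-1/d\}$. For the model of Section II we prove the following.

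* For $\alpha>\alpha_d$, no policy beats clustering by more than a constant factor (Theorem 1). A good cluster size can be chosen without knowing the kernel or $\alpha$.
* In the same range, and up to a fraction $\varepsilon$ of the hits, no policy learns more than a constant factor faster than clustering (Theorem 2).
* For $\alpha\le\alpha_d$, both statements fail by an unbounded factor, even for a much larger class of count thresholds (Theorem 3).
* For $1/2<\alpha<1-1/d$, we find the exact exponent of the worst-case loss (Theorem 4).

For $d=1$, the case analyzed in [1], the largest possible gain over clustering is a factor $\Theta(1/(2\alpha-1))$ if $\alpha>1/2$ and is infinite otherwise. For the value $\alpha=0.8$ used in [1], the gain is bounded exactly when there are at most four features.

## II. Requests With Correlated Popularity

### A. Request Model

We take the model of [1, Sec. IV-B] in the limit used there to study clustering, with many contents and $L\to\infty$ caches. Caches are indexed by their known features $y$ in the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. We write $|x|$ for the Euclidean distance to $0$ on $\mathbb T$, $B_\rho=\{|x|\le\rho\}$, and $|S|$ for the volume of a set. A *kernel* is a probability density $g$ on $\mathbb T$ that is a continuous, strictly decreasing function of $|x|$.

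Every content lives for a time $T$. An alive content has three independent attributes:

* an age $\tau$, uniform on $[0,T]$;
* a feature $X$, uniform on $\mathbb T$;
* a volume $\mu$, with $\mathbb P(\mu>t)=t^{-a}$ for $t\ge1$, where $a=1/\alpha>1$.

This is the power law of [1] after a change of time unit. Its mean is $\bar\mu=a/(a-1)$. Requests form a Poisson process in time and feature space, with intensity $\mu g(y-X)$ at $y$. The controller knows $\tau$ but not $\mu$ or $X$, and placing content is free. We write $N^S$ for the number of requests made so far in a set $S$, and $p_S(X)=\int_S g(y-X)\,dy$.

### B. Policies

A policy assigns to each cache $y$ a probability $u_y$ of storing the content. It may depend on the age and on the times and origins of all past requests for the content. Histories of other contents are independent of this one and add nothing. With many contents, the capacity constraint and the hit probability are

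$$\mathbb E[u_y]\le\gamma\ \text{ for all }y,\qquad h=\frac1{\bar\mu}\int_{\mathbb T}\mathbb E[\mu\,g(y-X)\,u_y]\,dy,$$

where $\gamma\in(0,1)$ is the fraction of the alive catalog that fits in a cache. We compare three classes of policies.

**All policies.** The supremum of $h$ is denoted by $h^*(T)$.

**Pooling.** For each cache and each age, choose any measurable set $S$ and any non-decreasing $f:\mathbb N\to[0,1]$, and let $u_y=f(N^S)$. The supremum is $h_{\rm pool}(T)$.

**Clustering.** Cut $\mathbb T$ into $k^d$ cubes of side $1/k$. All caches of a cube $S$ pool over $S$ and use the same age-dependent $f$. The supremum is $h_k(T)$, and $h_{\rm cl}(T)=\sup_k h_k(T)$. For $d=1$, $h_k$ is the clustered ABT hit probability of [1] with cluster size $1/k$.

Clearly $h_{\rm cl}\le h_{\rm pool}\le h^*$. When we compare two lifetimes, $g$ and $\gamma$ stay fixed.

## III. Clustering Above the Threshold

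### A. Choosing the Cluster Size

The following rule needs only observed counts.

---

**Second-Request Clustering.**

**Cluster Size.** Let $\sigma_k=\mathbb P(N^S\ge2)$ for a cube $S$ of side $1/k$. Let $k_*$ be the smallest $k$ with $\sigma_k\le\gamma$.

**Caching Rule.** Each cluster stores the contents requested at least twice in it.

---

Since $\sigma_k\le\bar\mu Tk^{-d}$, the integer $k_*$ exists. To express the performance of the rule, define

$$\psi(t)=\min\{t,t^a\},\qquad A_k=\mathbb E\sum_{S}\psi\big(Tp_S(X)\big),$$

where the sum runs over the $k^d$ clusters.

**Theorem 1 (Clustering Is Within a Constant Factor).** *Let $\alpha>\alpha_d$. There is $C=C(\alpha,d)$ such that for every kernel, every $T$ and every $\gamma$,*

$$h_{k_*}(T)\le h^*(T)\le C\Big(\gamma+\frac{A_{k_*}}{T}\Big)\le 11C\,h_{k_*}(T).$$

*For $d=1$ one can take $C=C_0/(2\alpha-1)$ with an absolute constant $C_0$.*

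*Proof.* See Appendix A. ∎

The idea is as follows. Away from the peak of the kernel, clusters of this size collect a constant fraction of what an oracle could. A better policy must therefore find the peak for contents that are rarely requested there. It has two possible clues: an isolated request from the peak, and the pattern of distant requests. The first is of bounded value when $\alpha>1/2$, and the second when $\alpha>1-1/d$.

### B. Clustering Is Almost as Fast

In [1], the benefit of global learning is measured by the factor by which lifetimes must grow for local learning to catch up, and this factor is $L$. We apply the same measure to clustering.

**Theorem 2 (A Constant Slowdown Suffices).** *Let $\alpha>\alpha_d$ and $\varepsilon>0$. There is $s=s(\varepsilon,\alpha,d)$ such that for every kernel, every $T$ and every $\gamma$,*

$$h_{\rm cl}(sT)\ge(1-\varepsilon)\,h^*(T).$$

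*Proof.* See Appendix B. ∎

The factor $s$ does not depend on the smoothness of the kernel, on the height of its peak, or on how small the caches are.

## IV. Beating Clustering Below the Threshold

### A. Counting Is Not Enough

**Theorem 3 (Unbounded Gain).** *Let $\alpha\le\alpha_d$. For all $s\ge1$ and $\varepsilon>0$ there are a kernel, a lifetime $T$ and a cache size $\gamma$ with*

$$h_{\rm pool}(sT)\le\varepsilon\,h^*(T).$$

*Moreover, there is $c=c(d)>0$ such that for every $\alpha\in(1/2,1)$ the supremum of $h^*(T)/h_{\rm pool}(T)$ over $g,T,\gamma$ is at least $c/(2\alpha-1)$.*

*Proof.* See Appendix C. ∎

The proof uses two examples, one for each clue. In both, the kernel is a narrow spike on a broad background.

For $\alpha\le1/2$, the winning policy stores a content that has one nearby request *and* several requests network-wide. This is the idea behind the score-gated LRU of [1]. The theorem shows that a threshold on a single count cannot imitate it.

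For $1/2<\alpha\le1-1/d$, the background has steep edges. The winning policy uses the requests to locate these edges, deduces where the spike is, and prefetches the content there.

### B. The Exact Price

In the second range the worst case follows a power law.

**Theorem 4 (Sharp Exponent).** *Let $1/2<\alpha<1-1/d$. There are $c,C>0$, depending only on $\alpha$ and $d$, such that for every kernel, every $T$ and every $\gamma$,*

$$h^*(T)\le C\,h_{k_*}(T)^{\alpha+1/d},$$

*while along some sequence of instances with $h^*(T)\to0$,*

$$h^*(T)\ge c\,h_{\rm pool}(T)^{\alpha+1/d}.$$

*Proof.* See Appendix D. ∎

## V. Conclusions

In the correlated shot noise model, clustering is optimal up to a constant factor if and only if $\alpha>\max\{1/2,1-1/d\}$. Above this threshold a second-request rule identifies a good cluster size. At or below it, a controller can gain an unbounded factor by using where requests come from.

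The examples have peaked kernels and small hit probabilities, and we have not optimized the constants. The exact analogue of Theorem 4 for $\alpha\le1/2$ and on the boundary $\alpha=1-1/d$ is not determined here.

## Appendix A: Proof of Theorem 1

The three lemmas below assume only $\alpha>1/2$, that is, $1<a<2$. In this appendix, $\lesssim$ hides constants that depend only on $d$. Put

$$k=k_*,\quad \omega=k^{-d},\quad A=A_k,\quad r=\frac{\sqrt d}{k},\quad P=\int_{B_r}g.$$

Integration against the Pareto density gives, for $t\ge0$,

$$\mathbb E[\mu t;\,\mu t\ge1]=\bar\mu\psi(t),\quad 
\mathbb E\min\{\mu t,(\mu t)^2\}\le\frac{\bar\mu\psi(t)}{2-a},\quad
\mathbb E\min\{1,(\mu t)^2\}\le\frac{2\psi(t)}{2-a}.\tag{1}$$

Given $(\mu,X)$, the probability of $N^S\ge2$ is at most $\min\{1,(\mu Tp_S)^2\}$. If $\mu Tp_S\ge1$, it is at least $\int_0^1(1-e^{-v}-ve^{-v})\,dv=3/e-1>1/10$. By (1), for every lifetime and every grid of side $1/j$, the second-request rule satisfies

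$$\sigma_j\le\frac{2j^{-d}A_j}{2-a},\qquad\text{hit probability}\ \ge\frac{A_j}{10T}.\tag{2}$$

**Lemma 5 (Second Requests).**

1. *$h_k(T)\ge\max\{\gamma,A/(10T)\}$.*
2. *If $k\ge2$, then $\gamma\lesssim\omega A/(2-a)$.*
3. *$TP\lesssim A+A^\alpha$ and $\omega\min\{1,(TP)^a\}\lesssim\gamma$.*

*Proof.* Part 1 follows from (2) and from the constant rule $f=\gamma$.

A cube of side $1/(k-1)$ is covered by $2^d$ cubes of side $1/k$. Each of these has $\mathbb E\psi(Tp_S)=\omega A$, since $X$ is uniform. Also $\psi(\sum_{i\le2^d}t_i)\le4^d\sum_i\psi(t_i)$. Hence $(k-1)^{-d}A_{k-1}\le8^d\omega A$. Since $\gamma<\sigma_{k-1}$, (2) gives part 2.

The ball $X+B_r$ meets at most $K_d=(2\sqrt d+2)^d$ clusters, so some cluster has $p_S(X)\ge P/K_d$. Therefore $A\ge\psi(TP/K_d)$, and

$$\gamma\ge\sigma_k\ge\frac{\omega}{10}\,\mathbb E\sum_S\min\{1,(Tp_S)^a\}\ge\frac{\omega}{10}\min\{1,(TP/K_d)^a\}.$$

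These two bounds give part 3. ∎

We next bound the sensitivity of the requests to the feature $X$. Let

$$\Delta(\rho)=\sup_{|z|\le\rho}\|g-g(\cdot-z)\|_1,\qquad G=\omega Tg,\qquad I(R)=\Big(\int_1^R t^{\,d-1-\frac1{1-\alpha}}dt\Big)^{1-\alpha}.$$

Note that $I(\infty)<\infty$ exactly when $\alpha>1-1/d$.

**Lemma 6 (Shifts).** *We have $\int_{|x|>r}\psi(G)\le2^d\omega A$. For $0<\delta\le1$ and $1\le R\le\infty$,*

$$T\Delta(\delta r)\lesssim TP+\delta\big(A+A^\alpha I(R)+T/R\big).$$

*Proof.* Represent $\mathbb T$ by $[-1/2,1/2]^d$, and let $S$ be the cube of side $1/k$ centered at $0$. If $|x|>r$ and $y\in S$, then $|y-x/2|\le r/2+|x|/2\le|x|$. Thus $Tp_S(x/2)\ge G(x)$. Applying $\psi$, integrating and changing variables gives the first claim.

By scaling, $|B_{t\rho}|\ge t^d|B_\rho|$ for $t\le1$. If $|z|\le\rho$, then $B_{\rho-|z|}\subseteq B_\rho\cap(B_\rho+z)$. Hence, for all $z$,

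$$|B_\rho\triangle(B_\rho+z)|\le2|B_\rho|\min\Big\{1,\frac{d|z|}\rho\Big\}\le2\int_{B_\rho}\min\Big\{1,\frac{d|z|}{|x|}\Big\}dx.$$

The superlevel sets of $g$ are balls. Integrating over the levels gives $T\Delta(\delta r)\le2TP+2d\delta D$, where

$$D=\frac1\omega\int_{|x|>r}G(x)\frac r{|x|}\,dx.$$

The region $|x|>Rr$ contributes at most $T/R$ to $D$. The region $G>1$ contributes at most $2^dA$, by the first claim. On the rest, $\psi(G)=G^a$. There Hölder's inequality and polar coordinates bound the contribution by

$$(2^dA)^\alpha\Big(\frac1\omega\int_{r<|x|\le Rr}(r/|x|)^{\frac1{1-\alpha}}dx\Big)^{1-\alpha}\lesssim A^\alpha I(R).\qquad∎$$

**Lemma 7 (Converse).** *For $0<\delta\le1$ and $M>0$,*

$$h^*(T)\lesssim\frac AT+\frac\gamma{\omega T}+P\min\Big\{1,\ M^{1-a}+\frac{M\gamma}{\delta^d\omega}+\frac{(T\Delta(\delta r))^{a-1}}{2-a}\Big\}.$$

*Proof.* It suffices to bound the hit probability of one cache, which we place at $0$. Let $q(\mu,x)=\mathbb E[u_0\mid\mu,X=x]$. Then $\mathbb Eq(\mu,X)\le\gamma$, and the hit probability is $\mathbb E[\mu g(X)q(\mu,X)]/\bar\mu$.

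Two Poisson processes can be coupled to differ with probability at most the $L^1$ distance between their intensities. Therefore

$$|q(\mu,x)-q(\mu,x')|\le\min\{1,\mu T\Delta(|x-x'|)\}.\tag{3}$$

On $|X|>r$, use $\mu gq\le q/(\omega T)+\mu g\,\mathbf 1\{\mu G\ge1\}$. By (1) and Lemma 6, this region contributes at most $\gamma/(\omega T)+2^dA/T$.

The region $|X|\le r$ trivially contributes at most $P$. For the other bound, the volumes $\mu>M$ contribute at most $PM^{1-a}$. For $\mu\le M$, average (3) over $x'\in x+B_{\delta r}$, a set of volume at least $\delta^d\omega$:

$$\mu\,q(\mu,x)\le\frac{M}{\delta^d\omega}\int_{\mathbb T}q(\mu,x')\,dx'+\mu\min\{1,\mu T\Delta(\delta r)\}.$$

Multiply by $g(x)$, integrate over $B_r$, take expectations, and apply (1) to the last term. ∎

*Proof of Theorem 1.* The first inequality is trivial and the last is Lemma 5(1). We prove the middle one.

Suppose $k=1$, so that $A=\psi(T)$. A content with no request is stored by a given cache with a probability $v(\tau)$ that depends only on its age. Since $\mu$ and $e^{-\mu\tau}$ are negatively correlated given $\tau$, such contents yield a hit rate

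$$\mathbb E[v(\tau)\mu e^{-\mu\tau}]\le\bar\mu\,\mathbb E[v(\tau)e^{-\mu\tau}]\le\bar\mu\gamma.$$

The other contents yield at most $\mathbb E[\mu\min\{1,\mu T\}]$. By (1),

$$h^*(T)\le\gamma+\frac{\psi(T)}{(2-a)T}.\tag{4}$$

Suppose $k\ge2$. By Lemma 5(2), $\gamma/(\omega T)\lesssim A/((2-a)T)$. If $A\ge1$, then $P\lesssim A/T$, and we use the first entry of the minimum in Lemma 7. If $A<1$, Lemmas 5 and 6 give $TP\lesssim A^\alpha$ and $T\Delta(r)\lesssim(1+I(\infty))A^\alpha$, and we use the second entry with $\delta=1$ and $M=1/(TP)$. In both cases,

$$h^*(T)\lesssim\frac{1+I(\infty)}{2-a}\cdot\frac AT.$$

Finally, $1/(2-a)=\alpha/(2\alpha-1)$, and for $d=1$ we have $I(\infty)=((1-\alpha)/\alpha)^{1-\alpha}\le1$. ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. From now on, implicit constants may depend on $\alpha$ and $d$. Fix $\varepsilon<1/10$. It is enough to reach $(1-O(\varepsilon))h^*$, where $h^*=h^*(T)$.

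First, $h_{\rm cl}(sT)\ge h_{\rm cl}(T)$ for $s\ge1$. Indeed, at age $\tau$ one can keep each request with probability $1/s$ and apply the rule designed for age $\tau/s$. The resulting rule is still non-decreasing in the count.

Define $s_0$ by $s_0^{a-1}=10(1+1/\varepsilon)/(2-a)$. By Lemma 5(2), we can choose $K=K(\varepsilon,\alpha,d)\ge2s_0^a/(2-a)$ such that $\gamma\le K\omega A$ whenever $k\ge2$.

Suppose $\gamma>K\omega A$. Then $k=1$, $\psi(T)=T^a$, and $(s_0T)^a<(2-a)\gamma/2<1$. If $T^{a-1}/(2-a)\le\varepsilon\gamma$, then (4) gives $h^*\le(1+\varepsilon)\gamma$, and the constant rule suffices. Otherwise (4) gives $h^*\le(s_0T)^{a-1}/10$. By (2), the second-request rule with one cluster and lifetime $s_0T$ fits in the cache and reaches this value.

Assume from now on that $\gamma\le K\omega A$. Take a policy and a cache, placed at $0$, with hit probability at least $(1-\varepsilon)h^*$. Define $q$ as in Lemma 7. We turn $q$ into a clustering policy in three steps. The intermediate rules may use $\mu$ and $X$.

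**Step 1: Flattening the peak.** Let $\eta\le1$, $\delta\le1/2$ and $\rho=\delta r$. Obtain $\tilde g$ from $g$ by replacing it on $B_\rho$ with its average over $B_\rho$. Let $\tilde q=1$ if $x\in B_\rho$ and $\mu TP>\eta$, and let $\tilde q=q$ otherwise. By Lemma 5(3), the extra storage is at most

$$|B_\rho|\,\mathbb P(\mu TP>\eta)\lesssim\delta^d\eta^{-a}\gamma.$$

Passing from $(g,q)$ to $(\tilde g,\tilde q)$ can lose hits only for $\mu TP\le\eta$. By (3),

$$\mathbb E[\mu gq]-\mathbb E[\mu\tilde g\tilde q]\le P\,T\Delta(r)\,\mathbb E[\mu^2;\,\mu TP\le\eta]
\lesssim\frac{\eta^{2-a}}T\,T\Delta(r)\,(TP)^{a-1}\mathbf 1\{TP\le1\}.$$

Lemmas 5 and 6 give $T\Delta(r)\lesssim A+A^\alpha$ and $(TP)^{a-1}\mathbf 1\{TP\le1\}\lesssim\min\{1,A^{1-\alpha}\}$. The loss is therefore $\lesssim\eta^{2-a}A/T\lesssim\eta^{2-a}h^*$. Choose $\eta$ and then $\delta$, depending only on $(\varepsilon,\alpha,d)$, so that

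$$\mathbb E\tilde q\le(1+\varepsilon)\gamma,\qquad\mathbb E[\mu\tilde g\tilde q]\ge(1-2\varepsilon)\bar\mu h^*.$$

**Step 2: Passing to a grid.** Let $v(\mu)=\int\tilde q(\mu,x)\,dx$. Choose $\varrho(\mu)\ge\rho$ with $|B_{\varrho}|=\max\{v,|B_\rho|\}$, and put $c(\mu)=v/|B_\varrho|$. Since $\tilde g$ is non-increasing in $|x|$ and constant on $B_\rho$,

$$\int\tilde g\,\tilde q(\mu,\cdot)\le c\int_{B_\varrho}\tilde g=c\int_{B_\varrho}g.$$

Take clusters of side $1/(mk)$, volume $\omega'=m^{-d}\omega$, and diameter at most $\rho/(m\delta)$. Choose the integer $m$ so that $(1+1/(m\delta))^d\le1+\varepsilon$. Let a cluster $S$ store the content with probability $c(\mu)$ if it meets $X+B_{\varrho(\mu)}$. This rule has hit probability at least $(1-2\varepsilon)h^*$. Its storage is at most $\mathbb E[c\,|B_{\varrho+\rho/(m\delta)}|]\le\gamma'$, where $\gamma'=(1+\varepsilon)^2\gamma$.

Let $W=\mu p_S(X)$, which has no atoms. A rule $u$ shared by the cluster has hit probability $\mathbb E[Wu]/(\bar\mu\omega')$. Under the storage bound $\gamma'$, this is maximized by a threshold rule $\mathbf 1\{W\ge t_1\}$. Raising the threshold to

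$$t=\max\{t_1,\ \varepsilon\bar\mu\omega'h^*/\gamma'\}$$

loses at most $\varepsilon h^*$. Using $h^*\ge A/(10T)$ and $\gamma'\le4K\omega A$, we obtain

$$\mathbb P(W\ge t)\le\gamma',\qquad\frac{\mathbb E[W;W\ge t]}{\bar\mu\omega'}\ge(1-3\varepsilon)h^*,\qquad tT\ge\frac{\varepsilon}{40Km^d}.\tag{5}$$

**Step 3: Replacing $W$ by a count.** Let the lifetime be $sT$. Store nothing at ages below $\varepsilon sT$. At a larger age $\tau$, store the content if $N^S\ge n$, where $n=\lceil(1-\varepsilon)t\tau\rceil$. Given $W$, this has probability $\mathbb P(\Gamma_n\le W\tau\mid W)$, where $\Gamma_n$ is an independent sum of $n$ unit exponentials.

The Pareto law gives $\mathbb P(W\ge wt)\le\max\{1,w^{-a}\}\,\mathbb P(W\ge t)$ for all $w>0$. So at age $\tau$,

$$\mathbb P(N^S\ge n)\le\gamma'\,\mathbb E\max\{1,(t\tau/\Gamma_n)^2\},\qquad
\mathbb E[W;N^S\ge n]\ge\mathbb E[W;W\ge t]\,\mathbb P(\Gamma_n\le t\tau).$$

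Since $n/\Gamma_n\to1$ in $L^2$, the two factors involving $\Gamma_n$ tend to $(1-\varepsilon)^{-2}$ and $1$ as $t\tau\to\infty$. By (5), $t\tau\ge s\varepsilon^2/(40Km^d)$. Hence for some $s=s(\varepsilon,\alpha,d)\ge s_0$, the storage is $(1+O(\varepsilon))\gamma$ at most and the hit probability is $(1-O(\varepsilon))h^*$ at least. Multiplying the storing probability by $1-O(\varepsilon)$ restores the capacity constraint. ∎

## Appendix C: Proof of Theorem 3

Both examples use kernels

$$g=(1-\zeta)b+\zeta\varphi,\qquad 0<\zeta\le1/2.$$

The background $b$ is a kernel with $1/2\le b\le\Lambda$. The spike $\varphi$ is a continuous probability density, non-increasing in $|x|$ and supported in $B_\ell$. We first bound all pooling policies.

**Lemma 8 (Pooling Misses the Spike).** *If $T\zeta\le1/2$, then*

$$h_{\rm pool}(T)\lesssim\big(\|b\|_a+\zeta\Lambda^{a-1}\big)\gamma^{1-\alpha}+\zeta^aT^{a-1}+\|g\|_\infty\gamma\,(T\zeta)^{-1/2}.$$

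*The constant depends only on $a$ and is bounded on compact subsets of $(1,\infty)$. For $a<2$ the last term can be dropped, with a constant depending only on $a$.*

*Proof.* Consider the cache at $0$. If $V\ge0$ satisfies $\mathbb P(V>t)\le(v/t)^a$ for all $t>0$, and $0\le u\le1$, then

$$\mathbb E[Vu]\le\inf_{t>0}\big\{t\,\mathbb Eu+\mathbb E(V-t)^+\big\}\le\bar\mu\,v\,(\mathbb Eu)^{1-\alpha}.\tag{6}$$

With $V=\mu b(X)$, the background contributes at most $\|b\|_a\gamma^{1-\alpha}$.

Fix an age $\tau$, with set $S$, rule $f$ and storage $\gamma_\tau=\mathbb Ef(N^S)$. We bound the spike hit rate $\zeta\,\mathbb E[\mu\varphi(X)f(N^S)]$. Our bounds are concave and increasing in $\gamma_\tau$, so averaging over $\tau$ replaces $\gamma_\tau$ by $\gamma$. For all $x$,

$$|S|/4\le p_S(x)\le\Lambda|S|+\zeta.$$

*Large sets: $\Lambda|S|\ge\zeta$.* Let $F(w)=\mathbb Ef(\mathrm{Pois}(w))$, which is non-decreasing, and let $w_0=\tau|S|/4$. Then $w_0\le\tau p_S\le8\Lambda w_0$, so $\mathbb EF(\mu w_0)\le\gamma_\tau$. Substituting $\mu'=8\Lambda\mu$ and applying (6), the spike hit rate is at most

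$$\zeta\,\mathbb E[\mu F(8\Lambda\mu w_0)]\le\zeta(8\Lambda)^{a-1}\mathbb E[\mu F(\mu w_0)]\le\zeta(8\Lambda)^{a-1}\bar\mu\,\gamma_\tau^{1-\alpha}.$$

*Small sets: $\Lambda|S|<\zeta$.* Let $M=1/(2T\zeta)\ge1$. Then $w=\tau p_S(X)\le1/M$. Let $j=\lceil a-1/2\rceil$. The volumes $\mu>M$ contribute at most $\zeta\bar\mu M^{1-a}$. The event $\{\mu\le M,\ N^S\ge j\}$ contributes at most

$$\zeta\,\mathbb E[\mu(\mu/M)^j;\,\mu\le M]\le\frac{a\,\zeta M^{1-a}}{j+1-a}\lesssim\zeta^aT^{a-1}.$$

For $i<j$ we have $i+1<a+1/2$, and so

$$\mathbb E[\mu;\,\mu\le M,\,N^S=i\mid X]\le\frac{w^i}{i!}\,2a\sqrt M,\qquad
\mathbb P(N^S=i\mid X)\ge\frac{w^i}{i!}\,\mathbb Ee^{-\mu}\ge\frac{w^i}{2e^2\,i!}.$$

Since $\zeta\varphi\le\|g\|_\infty$, the counts below $j$ contribute $\lesssim\|g\|_\infty\sqrt M\gamma_\tau$.

If $a<2$, we may take $j=1$ instead. The count $0$ then contributes at most $\zeta\bar\mu f(0)\le\zeta\bar\mu\gamma_\tau$, which the first term of the lemma absorbs. ∎

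### 1) A global gate: $\alpha\le1/2$, and the second claim

Fix a kernel $b$ with $1/2\le b\le2$. Let $T\le1$ and $n=\lfloor a\rfloor+2$, and let $N$ be the total number of requests. Cache $y$ stores a content if $N\ge n$ and some request came from $y+B_{2\ell}$.

Given $N$, the origin of each request is uniform on $\mathbb T$. The storage is therefore at most

$$|B_{2\ell}|\,\mathbb E[N;N\ge n]\le|B_{2\ell}|\,\mathbb E\min\{\mu T,(\mu T)^n\}\le(\bar\mu+a)|B_{2\ell}|\,T^a.$$

Take $\gamma$ equal to the right side.

Suppose $\tau\ge T/2$ and $1/T\le\mu\le1/(T\zeta)$. The spike has produced a request with probability at least $\mu T\zeta/4$. Independently, the background count has mean at least $1/4$, so it reaches $n$ with probability bounded below. When both occur, all caches in $X+B_\ell$ store the content, and its hit rate is at least $\mu\zeta$. Thus

$$h^*(T)\gtrsim\zeta^2T\int_{1/T}^{1/(T\zeta)}\mu^{1-a}d\mu=\zeta^aT^{a-1}\int_\zeta^1v^{1-a}dv.$$

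Given $\zeta$, choose $\ell$ with $\ell^{d(1-\alpha)}\le\zeta^a$ and fix $\varphi$. Then $\gamma^{1-\alpha}\lesssim\zeta^aT^{a-1}$. Now let $T\to0$ with $g$ fixed. In Lemma 8 at lifetime $sT$, the last term is $O(T^{a-1/2})$ and is negligible. For small $T$ we obtain

$$\frac{h^*(T)}{h_{\rm pool}(sT)}\gtrsim s^{1-a}\int_\zeta^1v^{1-a}dv.$$

As $\zeta\to0$, the integral diverges if $a\ge2$. This proves the first claim for $\alpha\le1/2$.

For $a\in[3/2,2)$, the constants above are uniform in $a$, and the integral tends to $\alpha/(2\alpha-1)$. For $a<3/2$, the ratio $h^*/h_{\rm pool}$ is at least $1\ge1/(3(2\alpha-1))$. This proves the second claim.

### 2) Locating the spike: $1/2<\alpha\le1-1/d$

Here $d\ge3$. For $J\ge1$, let $r_j=4^{-j}$ and define the probability density

$$b_0=\frac12+c_J\sum_{j=1}^Jr_j^{1-d}\,\mathbf 1_{B_{r_j}}.$$

The normalizing constant satisfies $c_J\asymp1$, uniformly in $J$. Let

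$$H(z)=1-\int\sqrt{b_0(x)b_0(x-z)}\,dx=\frac12\int\Big(\sqrt{b_0(x)}-\sqrt{b_0(x-z)}\Big)^2dx.$$

For $|z|\le r_J/2$, the set $B_{r_j}\setminus(B_{r_j}+z)$ lies in $\{r_j/2<|x|\le r_j\}$ and has volume $\gtrsim r_j^{d-1}|z|$. On it, $b_0(x)-b_0(x-z)=c_Jr_j^{1-d}$ and $b_0(x)\lesssim r_j^{1-d}$. These $J$ sets are disjoint, so $H(z)\gtrsim J|z|$. On $|z|\ge r_J/2$, the function $H$ is continuous and positive. Hence there is $C_1=C_1(d)$ such that, for all $T\ge T_0(J)$,

$$16\int_{\mathbb T}e^{-TH(z)/2}dz\le C_1(JT)^{-d}.$$

Take $\gamma=C_1(JT)^{-d}$.

**The policy.** Given request origins $y_1,\dots,y_N$, let $\pi$ be the probability density proportional to $x\mapsto\prod_ib_0(y_i-x)$. Store the content in the set $\mathcal C=\{y:\pi(y)\ge1/\gamma\}$. We have $|\mathcal C|\le\gamma$, and the rule commutes with translations. So each cache has storage at most $\gamma$, whatever the true kernel.

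**Its hit probability.** Suppose first that requests are generated from $b_0$. Then $\pi$ is the posterior density of $X$. Expanding the square and applying Bayes' rule gives

$$\mathbb E\Big[\Big(\int\sqrt\pi\Big)^2\,\Big|\,N\Big]=\int(1-H(z))^Ndz.$$

Condition on $(\mu,\tau)$ with $\tau\ge T/2$. By the Markov and Cauchy–Schwarz inequalities,

$$\mathbb P(X\notin\mathcal C)\le\gamma^{-1/2}\,\mathbb E[\pi(X)^{-1/2}]=\gamma^{-1/2}\,\mathbb E\int\sqrt\pi\le\Big(\frac1\gamma\int e^{-\mu\tau H}\Big)^{1/2}\le\frac14.$$

Let $\mathcal E=\{\mu\le2,\ \tau\ge T/2\}$, so that $\mathbb P(\mathcal E)\ge1/4$. Let $\xi$ be an independent variable with density $\varphi$. The map $z\mapsto\int\mathbf 1_{\mathcal C}(x+z)\pi(x)\,dx$ is continuous and bounded. By dominated convergence, $\mathbb P(X+\xi\in\mathcal C\mid\mathcal E)\ge2/3$ once $\ell$ is small enough.

Let $\zeta\le1/(36T)$. Choose a kernel $b$ with $1/2\le b\le\Lambda=2\|b_0\|_\infty$ and $\|b-b_0\|_a\le\zeta$. To obtain one, replace the steps of $b_0$ by steep ramps, add a small strictly decreasing term, and rescale the part above $1/2$. Then $\|g-b_0\|_1\le3\zeta$. On $\mathcal E$, the request processes under $g$ and $b_0$ can be coupled to differ with probability at most $6T\zeta\le1/6$. Under $g$ we therefore have

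$$h^*(T)\ge\frac\zeta{\bar\mu}\,\mathbb P(X+\xi\in\mathcal C)\ge\frac{\zeta}{8\bar\mu}.\tag{7}$$

**Comparison with pooling.** Put $\beta=d(1-\alpha)\ge1$. We use Lemma 8 without its last term.

If $\beta>1$, take $J=1$ and $\zeta=T^{-1-\alpha(\beta-1)}=T^{-\beta(\alpha+1/d)}$. Then $T\zeta\to0$ as $T\to\infty$, and $\gamma^{1-\alpha}\asymp\zeta^aT^{a-1}=T^{-\beta}$. For large $T$,

$$h_{\rm pool}(sT)\lesssim s^{a-1}T^{-\beta},\qquad h^*(T)\gtrsim T^{-\beta(\alpha+1/d)}.\tag{8}$$

Since $\alpha+1/d<1$, the ratio $h_{\rm pool}(sT)/h^*(T)$ tends to $0$.

If $\beta=1$, then $a(d-1)=d$. Each of the $J$ shells contributes $O(1)$ to $\int b_0^a$, so $\|b\|_a\lesssim J^\alpha$. Take $\zeta=\eta/T$ with $\eta\le1/(36s)$. By Lemma 8 and (7),

$$\frac{h_{\rm pool}(sT)}{h^*(T)}\lesssim(s\eta)^{a-1}+\frac{J^{\alpha-1}}\eta+\frac{\Lambda^{a-1}}{JT}.$$

Here $\Lambda$ depends only on $J$ and $d$. Choosing $\eta$ small, then $J$ large, then $T$ large makes the right side arbitrarily small. ∎

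## Appendix D: Proof of Theorem 4

We use the notation of Appendix A, with $\beta=d(1-\alpha)>1$. If $k=1$, then (4) gives $h^*\lesssim h_k$. If $k\ge2$ and $A\ge1$, Lemmas 5 and 7 give the same bound. This suffices, because $h_k\le h_k^{\alpha+1/d}$.

Assume $k\ge2$ and $A<1$. Then $\gamma\lesssim\omega A$ and $TP\lesssim A^\alpha$. Define $R$, $D'$ and $\delta$ by

$$R^\beta=TA^{-\alpha},\qquad D'=A^\alpha R^{\beta-1}=T/R,\qquad\delta=R^{-a(\beta-1)/(a+d)}.$$

Since $A\le T^a\,\mathbb E\sum_Sp_S^a\le T^a$, we have $R\ge1$ and $\delta\le1$. Also

$$\delta^{a+d}D'^{\,a}=A,\qquad\delta D'=A^\alpha R^{d(\beta-1)/(a+d)}\ge A^\alpha.$$

As $I(R)\lesssim R^{\beta-1}$, Lemma 6 gives $T\Delta(\delta r)\lesssim\delta D'$. Apply Lemma 7 with $M=1/(\delta D')$. Each of the three terms in the second entry of the minimum is $\lesssim(\delta D')^{a-1}$. Writing $Z=R^\beta$ and using $P\lesssim A^\alpha/T=1/Z$, we get

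$$h^*(T)\lesssim\frac AT+\min\Big\{\frac1Z,\ \frac AT\,Z^{\frac{\beta-1}{1+d\alpha}}\Big\}.$$

Bound the minimum by the geometric mean with weights $(\beta-1)/d$ and $(1+d\alpha)/d$, which sum to $1$. The powers of $Z$ cancel and leave $(A/T)^{\alpha+1/d}$. Since $A/T\le10h_k$ and $h_k\le1$, the first claim follows.

For the second claim, take the instances of (8) with $s=1$ and $T\to\infty$. They satisfy $h^*\gtrsim h_{\rm pool}^{\alpha+1/d}$. Since $h_{k_*}\le h_{\rm pool}\to0$, the first claim shows that $h^*\to0$. ∎
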